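# Worst-Case Complexity of Interior-Point Arc-Search for Constrained LQR Design with Time-Invariant and Time-Varying Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

LQR design with saturating actuators is a convex quadratic program with box constraints, and it can be solved by following the central path along arcs. The usual iteration bounds depend on the tolerance and on the size of the data. We ask how many arcs are needed when only the horizon $N$ and the order $r$ of the plant are known. The answer depends on how often the model changes. Suppose that the plant and the weights are constant on each of $s$ consecutive parts of the horizon. For one input, $r\ge5$ and $rs\le N$, we will prove that the worst-case number of arcs is
$$\big(2+N/(rs)\big)^{\Theta(rs)}.$$
For time-invariant plants of fixed order, an arc-search method therefore reaches the exact optimizer in polynomially many iterations, uniformly over all real plants, weights and initial states. This remains true for any fixed number of inputs. Time-varying plants of order five can force $2^{\Omega(N)}$ iterations. The same estimates hold for the total bend of the central path in logarithmic coordinates. The upper bound holds because the minors of the LQR Hessian, although arbitrary in size, take few different orders of magnitude.

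## 1 Introduction

Actuator saturation turns LQR design into a quadratic program, and a predictive controller must solve such a program at every sampling instant. Interior-point methods have long been used for this purpose [14]. Yang [17] eliminates the states, obtains a problem in $n$ variables with box constraints only, and follows its central path along ellipses. The method reduces the duality gap from $\mu^0$ to $\epsilon$ in $O(\sqrt n\log(\mu^0/\epsilon))$ iterations. The plant in [17] is time-invariant, but this fact plays no role once the states are eliminated.

Later iteration certificates have the same character. In [15, 16] the cost is rescaled so that the count depends only on $n$ and the tolerance, but the count is unbounded as the tolerance tends to zero. The Toeplitz structure of the Hessian is used in [7] for preconditioning, with bounds that depend on the plant. Exact methods that do not follow the central path are known for small integer Hessians [5], for tridiagonal and related Hessians [9], and for separable costs with small integer constraint matrices [4]. A strongly polynomial algorithm for general linear programming has also been announced (see the account in [18]). These results do not bound the number of steps of a path-following method on a general real plant.

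For linear programming, that number is well studied. Vavasis and Ye [13] bound it by a condition number of the constraint matrix. Allamigeon, Dadush, Loho, Natura and Végh [2] give an exponential bound that is independent of the data. The examples in [1, 3, 6] show that exponentially many steps can be necessary.

In this paper, we will determine how much of this bad behavior is possible in constrained LQR design. We allow the model to have $s$ phases, so that $s=1$ is the problem of [17] and $s=N$ is the general time-varying problem. For $m$ inputs, we will show that
$$\big(2+N/(rsm)\big)^{O(rsm^2)}$$
iterations suffice to find the exact solution. No stability, controllability, conditioning or strict complementarity assumption is made. For $m=1$ and $r\ge5$, we will give a matching lower bound for every method that moves along lines, parabolas or ellipses in a wide neighborhood of the central path. Thus the worst case is $(2+N/r)^{\Theta(r)}$ for time-invariant plants with $5\le r\le N$, and $2^{\Theta(N)}$ for time-varying plants of order five. To our knowledge, neither a data-independent polynomial bound for time-invariant plants nor these lower bounds were known.

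Condition-number bounds measure the *spread* of the subdeterminants, which is unbounded even for a scalar plant. We count instead the orders of magnitude that the subdeterminants actually take. Several of our tools come from earlier work. The counting lemma is due to Goemans (see [10]). The comparison of the central path with maximal slacks is from [1, 2]. Crossing a long, simple stretch of the path in one step goes back to [13], and the role of $\sqrt\mu$ in degenerate problems is known from [8, 12]. Our example generalizes the two-fold recursion of [1], analyzed directly in [6], to a $K$-fold recursion that four modes of a time-invariant plant can generate.

Section 2 collects notation and two lemmas. Section 3 counts the orders of magnitude of the minors of the LQR Hessian, and Section 4 relates this count to the central path. Sections 5 and 6 give the algorithm and the upper bounds. Section 7 constructs the worst-case example, and Section 8 concludes. The longer technical proofs are in Appendix A.

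## 2 Notation and Technical Lemmas

We write $u\circ v$, $u/v$ and $\log u$ for componentwise operations, $e$ for the vector of ones, and $(u,v)$ for a stacked column. For a real number $a$, let $a^\pm=\max\{\pm a,0\}$. The *log-length* of a set $J\subset(0,\infty)$ is $\int_Jd\tau/\tau$. All constants in $O(\cdot)$ are absolute.

An *arc of degree* $\Delta$ is a continuous curve along which no affine function changes sign more than $\Delta$ times. An *arc* is an arc of degree two. Line segments, quadratic polynomial curves and pieces of ellipses are arcs.

The minors of a matrix $H$ are the determinants of all its square submatrices, including the empty minor $1$. We define
$$\Sigma(H)=\#\big\{\lfloor\log_2|\delta|\rfloor:\ \delta\text{ is a nonzero minor of }H\big\}.$$

The first lemma is a form of Goemans' lemma [10].

**Lemma 2.1.** *Let $\xi\in\mathbf R^D$ and $G\ge1$. As $a$ ranges over the integer vectors with $\|a\|_\infty\le G$ and $a^T\xi\ne0$, the number $\lfloor\log_2|a^T\xi|\rfloor$ takes $O(D\log(2DG))$ values.*

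**Proof.** Keep every second value, in decreasing order. This gives numbers $v_1,\dots,v_J$ of the form $a^T\xi$ with $0<|v_{j+1}|<|v_j|/2$. Their $2^J$ subset sums are distinct. Each sum equals $a^T\xi$ for an integer vector with $\|a\|_\infty\le JG$. Hence $2^J\le(2JG+1)^D$, which gives the bound. ∎

**Lemma 2.2.** *Let $\|\cdot\|_*$ be the norm of an inner product on $\mathbf R^n$, and let $g\in\mathbf R^n$. For $S\subset\{1,\dots,n\}$, let $v^S$ be the vector supported in $S$ that is nearest to $g$. For every $v\in\mathbf R^n$ there is an $S$ such that $\|g-v^S\|_*\le2^n\|g-v\|_*$ and each $v_j^S$ lies between $0$ and $2^nv_j$.*

**Proof.** See Appendix A.

## 3 Constrained LQR and the Minors of Its Hessian

Let $\mathbf x_t\in\mathbf R^r$ and $\mathbf u_t\in\mathbf R^m$. Given $\mathbf x_0$, the design problem is
$$
\begin{aligned}
\min\quad&\tfrac12\mathbf x_N^TP\mathbf x_N+\tfrac12\sum_{t=0}^{N-1}\big(\mathbf x_t^TQ_t\mathbf x_t+\mathbf u_t^TR_t\mathbf u_t\big)\\
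\text{subject to}\quad&\mathbf x_{t+1}=A_t\mathbf x_t+B_t\mathbf u_t,\qquad-e\le\mathbf u_t\le e,
\end{aligned}\tag{1}
$$
where $P$, $Q_t$ and $R_t$ are positive definite. The problem has $s$ *phases* if $\{0,\dots,N-1\}$ splits into at most $s$ intervals on each of which $(A_t,B_t,Q_t,R_t)$ is constant.

Put $n=Nm$ and $x=(\mathbf u_0,\dots,\mathbf u_{N-1})$. Eliminating the states as in [17] gives
$$\min\ f(x)=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad-e\le x\le e.\tag{2}$$
Here $\frac12x^THx$ is the cost of the input $x$ from the zero initial state. So $H$ is positive definite and does not depend on $\mathbf x_0$.

**Lemma 3.1.** *Suppose that (1) has $s$ phases, and let $d=3rsm^2$. Then*
$$H=L^{-T}ZL^{-1}+H_1,$$
*where $L$ is unit lower triangular, $L$ and $Z$ together have at most $d$ distinct entries other than $0$ and $1$, and $\operatorname{rank}H_1\le d$.*

**Proof.** Consider one phase, with data $(A,B,Q,R)$, and renumber its times as $0,\dots,T-1$. Write $\det(I-zA)=\sum_{j=0}^r\chi_jz^j$, so that $\chi_0=1$. Substitute
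$$\mathbf u_t=\sum_{j=0}^r\chi_jv_{t-j},$$
with $v_t=0$ outside the phase. Doing this in every phase defines $x=Lv$.

If the phase starts from the zero state, then
$$\mathbf x_t=\sum_{j=1}^rG_jv_{t-j},\qquad\text{where}\quad\sum_{j=1}^rG_jz^j=z\operatorname{adj}(I-zA)B.$$
Let $\mathcal V$ be the subspace on which $v_t=0$ for $t\ge T-r$ in every phase. Its codimension is at most $rms$. On $\mathcal V$, both convolution formulas give zero for $t\ge T$. So if $\mathbf x_0=0$, every phase starts and ends at the zero state, and the sum defining its cost may be extended over all integers $t$. This cost is therefore
$$\tfrac12\sum_{t,t'}v_t^TZ_{t-t'}v_{t'},$$
with $m\times m$ matrices satisfying $Z_{-j}=Z_j^T$ and $Z_j=0$ for $|j|>r$.

Let $Z$ be block diagonal, with one such block Toeplitz matrix for each phase. Apart from $0$ and $1$, the matrices $L$ and $Z$ contain at most $s(r+(r+1)m^2)\le d$ different numbers. The quadratic form of the symmetric matrix $L^THL-Z$ vanishes on $\mathcal V$. Hence the rank of this matrix is at most $2rms\le d$. ∎

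**Theorem 3.1.** *If (1) has $s$ phases and $d=3rsm^2$, then $\Sigma(H)\le(2+n/d)^{O(d)}$.*

**Proof.** Let $H_0=L^{-T}ZL^{-1}$. For index sets $I,J$ of equal size, let $E_I,E_J$ consist of the corresponding columns of the identity. Since $\det L=1$, a Schur complement gives
$$\det(H_0)_{IJ}=\pm\det\begin{bmatrix}Z&L^T&0\\L&0&E_J\\0&E_I^T&0\end{bmatrix}.$$
So each minor of $H_0$ is a signed sum of at most $(3n)!$ monomials of degree at most $3n$ in $d$ fixed numbers. There are $\binom{3n+d}{d}$ such monomials.

Because of its rank, $H_1$ has at most $\big(\sum_{j\le d}\binom nj\big)^2\le\binom{n+d}d^2$ nonzero minors. Each minor of $H_0+H_1$ is a signed sum of at most $4^n$ products of a minor of $H_0$ and a minor of $H_1$. Thus all minors of $H$ are integer combinations, with coefficients bounded by $4^n(3n)!$, of the same
$$D\le\binom{3n+d}{d}^3\le(2+n/d)^{O(d)}$$
real numbers. Apply Lemma 2.1. Powers of $n$ are absorbed because $n\le(1+n/d)^d$. ∎

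## 4 Central Path of the Constrained LQR Problem

Let $y=e-x$ and $z=e+x$ be the slacks in (2), with multipliers $\lambda$ and $\gamma$. Put $p=(y,z)$, $\omega=(\lambda,\gamma)$ and $w=(p,\omega)\in\mathbf R^{4n}$. The linear KKT conditions are
$$Mw=\begin{bmatrix}2e\\-c-He\end{bmatrix},\qquad M=\begin{bmatrix}I&I&0&0\\-H&0&I&-I\end{bmatrix}.\tag{3}$$
Let $\mathcal L=\ker M$. Every $(\Delta p,\Delta\omega)\in\mathcal L$ satisfies
$$\Delta p^T\Delta\omega=\Delta y^TH\Delta y\ge0.\tag{4}$$

Let $\mathcal F^o$ be the set of positive solutions of (3). The duality gap of $w$ is $\mu=p^T\omega/(2n)$, and we always write $\tau=\sqrt\mu$. We use the neighborhoods
$$
\begin{aligned}
\mathcal N_2(\theta)&=\{w\in\mathcal F^o:\|p\circ\omega-\mu e\|\le\theta\mu\},\\
\mathcal N_{-\infty}(\nu)&=\{w\in\mathcal F^o:p\circ\omega\ge\nu\mu e\},\qquad0<\nu<1.
\end{aligned}
$$
We fix $\theta=0.19$, the value used in [17]. Then $\mathcal N_2(2\theta)\subset\mathcal N_{-\infty}(1/2)$.

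The central path consists of the points $w^c(\tau)\in\mathcal F^o$ with $p\circ\omega=\tau^2e$. Put $\ell=\log w^c$, and let primes on $\ell$ denote derivatives with respect to $\log\tau$. The vector $\ell'$ lists the rates at which the slacks and multipliers decay. Its total variation
$$\mathcal B=\int_0^\infty\|\ell''\|_\infty\,\frac{d\tau}\tau$$
will be called the *total bend* of the path. It does not depend on any algorithm.

**Lemma 4.1.** *Let $w\in\mathcal N_2(\theta)$ and $\delta,\rho\in\mathbf R^{4n}$. If $\delta_{2n+i}=-\delta_i$ for $i\le2n$ and $w\circ(\delta+\rho)\in\mathcal L$, then $\|\delta\|_\infty\le4n\|\rho\|_\infty$.*

**Proof.** See Appendix A.

Let $x^*$ solve (2). Following [2], define the maximal slacks
$$\bar p_i(\tau)=\max\{p_i(x):-e\le x\le e,\ f(x)-f(x^*)\le\tau^2\}.$$

**Lemma 4.2.** *Every $w\in\mathcal N_{-\infty}(\nu)$ satisfies $\dfrac{\nu}{2n+1}\,\bar p_i(\tau)\le p_i\le2n\,\bar p_i(\tau)$.*

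**Proof.** Since $\nabla f(x)=\gamma-\lambda$, convexity gives
$$f(\tilde x)\ge f(x)+\omega^Tp(\tilde x)-2n\mu$$
for every $\tilde x$ in the box. Taking $\tilde x=x^*$ gives $f(x)-f(x^*)\le2n\mu$. So $x^*+(x-x^*)/(2n)$ is feasible in the definition of $\bar p_i(\tau)$, which proves the upper bound. If $\tilde x$ attains $\bar p_i(\tau)$, the same inequality gives $\omega_i\bar p_i(\tau)\le(2n+1)\mu$. The lower bound follows from $\omega_i\ge\nu\mu/p_i$. ∎

An *exponent vector* is a vector $k\in\{0,1,2\}^{4n}$ with $k_i+k_{2n+i}=2$ for $i\le2n$.

**Lemma 4.3.** *There is a number $\kappa=2^{O(n)}$, depending only on $n$, with the following property. One can remove from $(0,\infty)$ a family of $O(n^2\Sigma(H)^4)$ closed intervals, each of log-length at most $3$, so that each remaining interval $J$ has an exponent vector $k$ and constants $C_i>0$ for which*
$$\kappa^{-1}C_i\tau^{k_i}\le w_i\le\kappa C_i\tau^{k_i},\qquad i=1,\dots,4n,\tag{5}$$
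*whenever $w\in\mathcal N_2(\theta)$ and $\tau\in J$.*

**Proof.** See Appendix A.

A *basis* is a set $S$ of $2n$ column indices with $\det M_S\ne0$. On an interval where (5) holds, put
$$V_S(\tau)=|\det M_S|\prod_{i\in S}C_i\tau^{k_i}.$$
We call an interval $(a,b)$, with $0\le a<b\le\infty$, *regular* if (5) holds on it and one basis maximizes $V_S(\tau)$ throughout it.

**Theorem 4.1.** *There are $O(n^3\Sigma(H)^4)$ disjoint regular intervals whose complement in $(0,\infty)$ has log-length $O(n^2\Sigma(H)^4)$.*

**Proof.** On each interval $J$ of Lemma 4.3, $\max_S\log V_S$ is a convex piecewise linear function of $\log\tau$ with integer slopes between $0$ and $4n$. Its breakpoints cut $J$ into at most $4n+1$ regular intervals. ∎

## 5 An Arc-search Algorithm with Long Steps

To turn Theorem 4.1 into an iteration bound, we add to the method of [17] a step that crosses most of a regular interval at once. We use the following results from that paper.

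**Lemma 5.1** ([17, Section 7.2, Theorem 5.2, and Lemmas 5.7, 5.10, 5.12 with their proofs]).

*(a) The point $w^0$ with $x=0$, $\lambda=\mu^0e-c/2$ and $\gamma=\mu^0e+c/2$, where $\mu^0=4(1+\|c\|^2)$, lies in $\mathcal N_2(\theta)$ and has gap $\mu^0$.*

*(b) For $w\in\mathcal N_2(2\theta)$, the corrector step adds the vector $\Delta w\in\mathcal L$ with $\omega\circ\Delta p+p\circ\Delta\omega=\mu e-p\circ\omega$. The segment it traverses stays in $\mathcal N_2(2\theta)$ and ends in $\mathcal N_2(\theta)$. The gap grows by a factor of at most $1.13$.*

*(c) From $w\in\mathcal N_2(\theta)$, the elliptic step of [17] with $\sin\alpha=\theta/\sqrt n$ stays in $\mathcal N_2(2\theta)$. Together with the following corrector step, it multiplies the gap by at most $1-0.0185/\sqrt n$.*

We now define the long step at a point $w\in\mathcal N_2(\theta)$. Let $\dot w\in\mathcal L$ be the first derivative used in [17], which is the solution of $\dot p/p+\dot\omega/\omega=e$. For $i\le2n$, let $k_i$ be an element of $\{0,1,2\}$ nearest to $2\dot p_i/p_i$, and put $k_{2n+i}=2-k_i$.

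Next, apply Gaussian elimination to $M\operatorname{diag}(w)$. In each row in turn, pivot on an entry of largest absolute value and clear the entries below it. The pivot columns form a basis $S$. Let $\bar S$ consist of the nonbasic indices and an extra index $0$, with $w_0=1$ and $k_0=0$. Write (3) in the form
$$w_i=\sum_{j\in\bar S}T_{ij}w_j\qquad(i\in S),$$
and put $G_{ij}=T_{ij}w_j/w_i$. Then $\sum_jG_{ij}=1$ and $|\bar S|\le3n$. The curve
$$\hat w_j(\sigma)=w_j\sigma^{k_j}\quad(j\notin S),\qquad\hat w_i(\sigma)=w_i\sum_{j\in\bar S}G_{ij}\sigma^{k_j}\quad(i\in S)\tag{6}$$
is quadratic in $\sigma$, satisfies (3), and has $\hat w(1)=w$. Set
$$\zeta=\frac1{300n^2},\qquad\bar\sigma=\max_{k_j<k_i}\left(\frac{|G_{ij}|}{\zeta}\right)^{1/(k_i-k_j)},$$
where an empty maximum is $0$. The long step is *admissible* if $\bar\sigma\le1/2$ and $|G_{ij}|\le\zeta$ whenever $k_j>k_i$.

**Lemma 5.2.** *If the long step is admissible, then for every positive $\sigma\in[\bar\sigma,1]$ the point $\hat w(\sigma)$ lies in $\mathcal N_2(2\theta)$ and has gap at most $1.03\sigma^2\mu$. If also $\bar\sigma=0$, then $\hat w(0)$ is optimal.*

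**Proof.** See Appendix A.

Put $\Gamma_1=(2n)!\,\kappa^{4n}$ and $\Gamma=\kappa^3(1+2n\Gamma_1)$, so that $\log\Gamma=O(n^2)$. For a regular interval $(a,b)$, let $\eta(\tau)=\max\{a/\tau,\tau/b\}$. The *core* of the interval is the set where $\eta(\tau)\le\zeta/(4\Gamma)$.

**Lemma 5.3.** *Let $w\in\mathcal N_2(\theta)$, with $\tau$ in the core of a regular interval $(a,b)$ whose exponent vector is $k$. Write $\eta=\eta(\tau)$.*

*(a) There are vectors $\rho^{(1)},\rho^{(2)}$ with $\|\rho^{(h)}\|_\infty\le12n\Gamma\eta$ such that $w\circ(k+\rho^{(1)})$ and $w\circ(k\circ k+\rho^{(2)})$ lie in $\mathcal L$.*

*(b) $\|2\dot w/w-k\|_\infty\le48n^2\Gamma\eta<1/2$. In particular, the exponent vector computed at $w$ is $k$.*

*(c) The long step is admissible, and $\bar\sigma\tau\le\Gamma a/\zeta$.*

**Proof.** See Appendix A.

**Algorithm 5.1 (Arc-search with long steps)**

Data: $H>0$ and $c$. Start at $w=w^0$ and repeat the following steps.

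- Step 1: Compute $k$, $S$, $G$ and $\bar\sigma$ at $w$.
- Step 2: If the long step is admissible, move along (6) to $\hat w(\bar\sigma)$. After this move, stop if $\bar\sigma=0$, and otherwise take a corrector step.
- Step 3: Take the elliptic step and the corrector step of Lemma 5.1(c).

**Remark 5.1.** An iteration traverses at most four arcs, and every point on them with positive gap lies in $\mathcal N_2(2\theta)$. It uses $O(n^3)$ arithmetic operations, comparisons and square roots. The algorithm does not need to know $r$, $s$ or $\Sigma(H)$. We work in exact real arithmetic and make no claim about rounding errors or bit lengths.

## 6 Convergence Analysis

We first treat an arbitrary problem of the form (2).

**Theorem 6.1.** *For every $H>0$ and every $c$, Algorithm 5.1 stops at the exact solution after $O(n^{5.5}\Sigma(H)^4)$ iterations, and $\mathcal B=O(n^8\Sigma(H)^4)$. The algorithm also keeps the bound $O(\sqrt n\log(\mu^0/\epsilon))$ for reaching gap $\epsilon$.*

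**Proof.** By Lemmas 5.1 and 5.2, a long step and its corrector multiply $\tau$ by at most $1.1\bar\sigma<1$. So every iteration starts in $\mathcal N_2(\theta)$ and multiplies $\mu$ by at most $1-0.0185/\sqrt n$. This proves the last claim.

Take the regular intervals of Theorem 4.1. The part of each one outside its core has log-length at most $2\log(4\Gamma/\zeta)=O(n^2)$. The complement of all the cores thus consists of $O(n^3\Sigma(H)^4)$ intervals of total log-length $O(n^5\Sigma(H)^4)$. Only $O(n^{5.5}\Sigma(H)^4)$ iterations can start there.

Suppose that an iteration starts in the core of $(a,b)$. If $a=0$, Lemma 5.3(c) gives $\bar\sigma=0$, and the algorithm stops at the solution. If $a>0$, the iteration ends with $\tau\le1.1\Gamma a/\zeta$, which is below the lower end $4\Gamma a/\zeta$ of the core. So at most one iteration starts in each core. This proves the iteration bound.

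On the central path, differentiating (3) gives
$$w\circ\ell'\in\mathcal L,\qquad w\circ(\ell''+\ell'\circ\ell')\in\mathcal L.\tag{7}$$
Also $\ell_i+\ell_{2n+i}=2\log\tau$, so $\ell'=2\dot w/w$. Lemma 4.1 with $\delta=\ell'-e$ and $\rho=e$ gives $\|\ell'\|_\infty\le5n$. With $\delta=\ell''$ it then gives $\|\ell''\|_\infty\le100n^3$. So the complement of the cores contributes $O(n^8\Sigma(H)^4)$ to $\mathcal B$.

In a core, (7) and Lemma 5.3(a) give
$$w\circ\big(\ell''+\ell'\circ\ell'-k\circ k-\rho^{(2)}\big)\in\mathcal L.$$
By Lemmas 4.1 and 5.3, $\|\ell''\|_\infty=O(n^3\Gamma\eta)$. The integral of $\eta\,d\tau/\tau$ over the core is at most $\zeta/(2\Gamma)$. Hence each core contributes $O(n)$. ∎

Theorems 3.1 and 6.1 together give the upper bound for LQR design.

**Theorem 6.2.** *If (1) has $s$ phases, then the number of iterations of Algorithm 5.1 and the total bend are both at most*
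$$\big(2+N/(rsm)\big)^{O(rsm^2)}.$$
*In particular, for time-invariant problems with fixed $r$ and $m$, they are bounded by a polynomial in $N$ that does not depend on $A$, $B$, $P$, $Q$, $R$ or $\mathbf x_0$.*

**Remark 6.1.** Every $n\times n$ matrix has $\Sigma(H)\le4^n$. So Theorem 6.1 gives the bound $2^{O(n)}$ for all time-varying problems.

## 7 A Worst-Case Design Example

In this section $m=1$ and $r\ge5$. Put
$$q=\Big\lfloor\frac{r-1}4\Big\rfloor\Big\lceil\frac s2\Big\rceil,\qquad K=\Big\lfloor\frac Nq\Big\rfloor-2,$$
and assume $N\ge4q$, so that $K\ge2$.

Divide the horizon into $\lceil s/2\rceil$ *long phases*, separated by single *transfer steps*. This makes at most $s$ phases. Divide each long phase into $\lfloor(r-1)/4\rfloor$ consecutive *blocks* of at least $K+1$ steps. This is possible because $N\ge q(K+2)$. Number the blocks $j=1,\dots,q$. From now on, $k=0,1,\dots$ denotes the position of a step in its block.

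We first describe a model cost, and then realize it by a plant. Let $\Lambda>1$ and $c_{jk}=(2k-K)K^{q-j}$. For variables $\xi_{jk}\ge0$, define
$$U_j=\sum_k\Lambda^{c_{jk}}\xi_{jk},\quad V_j=\sum_k\Lambda^{-c_{jk}}\xi_{jk},\quad E_j=\sum_{k\text{ even}}\xi_{jk},\quad O_j=\sum_{k\text{ odd}}\xi_{jk}.$$
One may think of block $j$ as consuming amounts $U_j,V_j$ of two goods and producing amounts $E_j,O_j$ for the next block. The model cost is
$$\Phi(\xi)=U_1^2+\big(1+\Lambda^{-2K^q}V_1\big)^2-1+W\sum_{j=2}^q\big[(U_j-E_{j-1})^2+(V_j-O_{j-1})^2\big].$$
It is convex and nonnegative on the orthant, and $\Phi(0)=0$.

We study its level sets at $\tau_i=\Lambda^{-4i}$, for $i=0,\dots,K^q$. For a given $i$, put $a_0=-4i$ and $b_0=2K^q-8i$, and define
$$g_{jk}=\min\{a_{j-1}-c_{jk},\ b_{j-1}+c_{jk}\},\qquad a_j=\max_{k\text{ even}}g_{jk},\qquad b_j=\max_{k\text{ odd}}g_{jk}.\tag{8}$$
Given $\Lambda$, choose $W$ so large that $\sqrt{2/W}\le\min\{\Lambda^{a_j},\Lambda^{b_j}\}$ for all $i$ and $j$.

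**Lemma 7.1.** *There are numbers $\bar g_i$ and integers $k(i)\in\{0,\dots,K\}$, with $|k(i+1)-k(i)|=1$, such that at index $i$*
$$g_{qk}=\bar g_i-2|k-k(i)|.$$

**Proof.** Let $i$ increase continuously from $0$ to $K^q$, and put $D_j=(a_j-b_j)/2$. By (8),
$$g_{jk}=\tfrac12(a_{j-1}+b_{j-1})-|D_{j-1}-c_{jk}|.\tag{9}$$
We claim that $D_j$ starts at an end of $[-K^{q-j},K^{q-j}]$, moves through this interval at speed $2$, and reverses only at its ends. This holds for $D_0=2i-K^q$.

Suppose that it holds for $D_{j-1}$, whose interval is $[c_{j0},c_{jK}]$. Then $D_{j-1}$ crosses whole cells $[c_{jk},c_{j,k+1}]$, one after another. In such a cell, the two maxima in (8) are attained at $k$ and $k+1$. Therefore
$$D_j=(-1)^k\big(\tfrac12(c_{jk}+c_{j,k+1})-D_{j-1}\big).$$
So $D_j$ crosses its whole interval each time $D_{j-1}$ crosses a cell, which proves the claim.

At integer $i$, it follows that $D_{q-1}=2k(i)-K$ for integers $k(i)\in\{0,\dots,K\}$ that change by one at each step. Now use (9) with $j=q$. ∎

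**Lemma 7.2.** *There is a constant $C$, depending only on $N$, such that the following hold for each $i=0,\dots,K^q$.*

*(a) If $\xi\ge0$ and $\Phi(\xi)\le2\tau_i^2$, then $\xi_{jk}\le C\Lambda^{g_{jk}}$ for all $j,k$.*

*(b) For each $k$, there is $\xi\ge0$ with $\Phi(\xi)\le\frac34\tau_i^2$ and $\xi_{qk}\ge C^{-1}\Lambda^{g_{qk}}$.*

**Proof.** See Appendix A.

Within one phase, the plant cannot switch the blocks on and off. We imitate this switching by giving the modes of different blocks widely separated poles.

**Lemma 7.3.** *For every $\Lambda>1$ there is a single-input problem (1) of order $r$, with $s$ phases, that has the following property. There are fixed positive multiples $\xi_{qk}$ of the slacks $1+\mathbf u_t$ in the last block such that, for each $i=0,\dots,K^q$, the maximum of $\xi_{qk}$ over*
$$\{x:-e\le x\le e,\ f(x)-f(x^*)\le\tau_i^2\}$$
*is within a factor $C$ of $\Lambda^{g_{qk}}$.*

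**Proof.** See Appendix A.

**Theorem 7.1.** *Let $r\ge5$, $N\ge4q$ and $0<\nu<1$. There are a single-input problem (1) of order $r$ with $s$ phases, and a tolerance $\epsilon>0$, such that the following hold.*

*(a) If a continuous path in $\mathcal N_{-\infty}(\nu)$ leads from gap at least $1$ to gap at most $\epsilon$ and consists of arcs of degree $\Delta$, then it has more than $K^q/(\Delta+1)$ such arcs.*

*(b) $\mathcal B\ge K^q/12$.*

**Proof.** Take the problem of Lemma 7.3 with $\Lambda\ge\big(C(2N+1)/\nu\big)^8$, and put $\epsilon=\Lambda^{-8K^q}$. By Lemmas 4.2, 7.1 and 7.3, every $w\in\mathcal N_{-\infty}(\nu)$ with $\tau=\tau_i$ satisfies
$$\big|\log_\Lambda\xi_{qk}-\bar g_i+2|k-k(i)|\big|\le\tfrac18.\tag{10}$$

(a) At such a point, $\xi_{q,k(i)}$ exceeds every other $\xi_{qk}$ by a factor of at least $\Lambda^{7/4}>N$. So the affine function $\sum_k(-1)^k\xi_{qk}$ has sign $(-1)^{k(i)}$, which alternates with $i$. The path reaches the values $\tau_0,\dots,\tau_{K^q}$ in this order. It therefore contains $K^q+1$ points with alternating signs, and one arc can account for at most $\Delta+1$ of them.

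(b) Fix $0<i<K^q$. Along the central path, consider
$$\varphi=\log\xi_{q,k(i)}-\log\xi_{q,k(i+1)}$$
as a function of $\log\tau$. By (10), up to errors of at most $1/4$, the ratio $\varphi/\log\Lambda$ equals $2$ at $\tau_i$, equals $-2$ at $\tau_{i+1}$, and is at most $2$ at $\tau_{i-1}$. So the second difference of $\varphi$, with step $h=4\log\Lambda$, has absolute value at least $3\log\Lambda$.

This absolute value is at most $h$ times the integral of $|\varphi''|$ over the two steps, and $|\varphi''|\le2\|\ell''\|_\infty$. Hence $[\tau_{i+1},\tau_{i-1}]$ contributes at least $3/8$ to $\mathcal B$. These intervals cover almost every point at most twice, so $\mathcal B\ge\frac3{16}(K^q-1)\ge K^q/12$. ∎

We can now state the sharp result.

**Theorem 7.2.** *For a single-input problem (1), consider any one of the following quantities:*

- *the least number of arcs in a path from $w^0$ to the solution whose points of positive gap lie in $\mathcal N_{-\infty}(1/2)$;*
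- *the number of iterations of Algorithm 5.1;*
- *the total bend $\mathcal B$.*

*If $r\ge5$ and $rs\le N$, its supremum over all problems of order $r$ with $s$ phases lies between*
$$\frac1{12}\Big(2+\frac N{rs}\Big)^{rs/32}\qquad\text{and}\qquad\Big(2+\frac N{rs}\Big)^{O(rs)}.$$
*For $N\ge4$, its supremum over all time-varying problems of order five lies between $2^{\lfloor N/4\rfloor}/12$ and $2^{O(N)}$.*

**Proof.** The upper bounds follow from Theorem 6.2 and Remarks 5.1 and 6.1. By Theorem 7.1 and Remark 5.1, each supremum is at least $K^q/12$.

In the first case, $rs/16\le q\le rs/4$. Hence $N\ge4q$, and
$$K\ge\max\Big\{2,\ \frac{4N}{rs}-3\Big\}\ge\Big(2+\frac N{rs}\Big)^{1/2}.$$
In the second case, take $r=5$ and $s=2\lfloor N/4\rfloor$. Then $q=\lfloor N/4\rfloor$ and $K\ge2$. ∎

**Remark 7.1.** The example uses numbers of widely different sizes. This cannot be avoided, in view of the bound $O(\sqrt n\log(\mu^0/\epsilon))$. It limits the certificates that can be given in terms of dimensions alone, and it does not describe typical designs.

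## 8 Conclusions

Time invariance restricts the central path of the constrained LQR problem, even after the states have been eliminated. For one input and order at least five, the worst-case number of arcs and the worst-case total bend are $(2+N/(rs))^{\Theta(rs)}$. This passes from a polynomial in the horizon for a time-invariant plant to an exponential for a time-varying one. The dependence of the exponent on the number of inputs remains open, as does the worst case for time-varying plants of order below five.

## Appendix A: Proofs of Technical Lemmas

*Proof of Lemma 2.2.* We use induction on the size $h$ of the support $S$ of $v$, and prove the claim with the factor $2^h$. If $h=0$, take $v^\emptyset=0$. Otherwise let $\delta=v^S-v$. If $|\delta_j|\le|v_j|$ for all $j$, then $v^S$ has the required properties.

If not, choose $j\in S$ maximizing $|\delta_j/v_j|$. Put $\alpha=-v_j/\delta_j\in(-1,1)$ and $\tilde v=v+\alpha\delta$. The support of $\tilde v$ is smaller, and each $\tilde v_i$ lies between $0$ and $2v_i$. Since $g-v^S$ is orthogonal to $\delta$,
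$$\|g-\tilde v\|_*^2=\|g-v^S\|_*^2+(1-\alpha)^2\|\delta\|_*^2\le4\|g-v\|_*^2.$$
Apply the induction hypothesis to $\tilde v$. ∎

*Proof of Lemma 4.1.* Write $\delta=(u,-u)$ and $\rho=(\rho_p,\rho_\omega)$, and put $\|v\|_w^2=\sum_ip_i\omega_iv_i^2$. By (4),
$$0\le\sum_ip_i\omega_i(u+\rho_p)_i(\rho_\omega-u)_i=\Big\|\frac{\rho_p+\rho_\omega}2\Big\|_w^2-\Big\|u+\frac{\rho_p-\rho_\omega}2\Big\|_w^2.$$
Hence $\|u\|_w\le\|\rho_p\|_w+\|\rho_\omega\|_w$. Since $0.81\mu\le p_i\omega_i\le1.19\mu$, we get $0.9\|u\|_\infty\le2\sqrt{2.38n}\,\|\rho\|_\infty$. This implies the claim. ∎

*Proof of Lemma 4.3.* Let $(p^*,\omega^*)$ be the optimal slacks and multipliers, and put $u=x-x^*$. The KKT conditions give
$$f(x)-f(x^*)=\omega^{*T}p(x)+\tfrac12u^THu.$$
Let $\tilde p_i(\tau)$ be the maximum of $p_i$ over the points of the box with $u^THu\le\tau^2$ and $\omega_j^*p_j\le\tau^2$ for all $j$. Contracting toward $x^*$ by the factors $2$ and $2n+1$ shows that
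$$\tfrac12\bar p_i\le\tilde p_i\le(2n+1)\bar p_i.\tag{11}$$
By complementarity, the linear constraints in the definition of $\tilde p_i$ are $-\alpha_j\le u_j\le\beta_j$, where
$$\alpha_j=\min\{z_j^*,\tau^2/\lambda_j^*\},\qquad\beta_j=\min\{y_j^*,\tau^2/\gamma_j^*\},$$
and $\tau^2/0=\infty$.

We have $p_i=p_i^*+g^Tu$, where $g$ is plus or minus a coordinate vector. The box of the $u_j$ contains the center of the ellipsoid $u^THu\le\tau^2$. So the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained [11, Corollary 16.4.1]. With $\|v\|_*^2=v^TH^{-1}v$, this reads
$$\tilde p_i=p_i^*+\min_v\Big\{\tau\|g-v\|_*+\sum_j\big(\beta_jv_j^++\alpha_jv_j^-\big)\Big\}.$$
Using the vectors $v^S$ of Lemma 2.2, which do not depend on $\tau$, define
$$\psi_i(\tau)=\min_S\max_j\max\big\{p_i^*,\ \tau\|g-v^S\|_*,\ \beta_j(v_j^S)^+,\ \alpha_j(v_j^S)^-\big\}.$$
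That lemma gives
$$2^{-n}\psi_i\le\tilde p_i\le(n+2)\psi_i.\tag{12}$$

Let $F$ be the complement of $S$. The orthogonality condition $(H^{-1}(g-v^S))_S=0$ yields
$$(v^S)_S=g_S-H_{SF}H_{FF}^{-1}g_F,\qquad\|g-v^S\|_*^2=g_F^TH_{FF}^{-1}g_F.$$
Either $g_F=0$ or $g_S=0$. So, by Cramer's rule, each of the numbers $|v_j^S|$ and $\|g-v^S\|_*^2$ is zero or is the absolute value $\varrho$ of a quotient of two nonzero minors of $H$. The possible values of $\log_2\varrho$ lie in $\Sigma(H)^2$ intervals of length $2$.

Thus every $\psi_i$ is built by minima and maxima from $0$ and from monomials of the three types
$$p_j^*\varrho,\qquad\sqrt\varrho\,\tau,\qquad(\varrho/\omega_j^*)\,\tau^2.$$
For each type, the binary logarithms of the positive coefficients lie in at most $2n\Sigma(H)^2$ intervals of length $2$. Two positive monomials of different types can therefore be equal only when $\log_2\tau$ lies in one of $12n^2\Sigma(H)^4$ closed intervals of length at most $4$. Remove these intervals.

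On each remaining interval, the order of all the monomials is fixed. So each $\psi_i$ is a single monomial $C_i\tau^{k_i}$ with $k_i\in\{0,1,2\}$, and $C_i>0$ because $\bar p_i>0$. Lemma 4.2, (11) and (12) give (5) for the slacks. For the multipliers, take $C_{2n+i}=1/C_i$ and use $0.81\tau^2\le p_i\omega_i\le1.19\tau^2$. ∎

*Proof of Lemma 5.2.* For $i\in S$,
$$\frac{\hat w_i(\sigma)}{w_i\sigma^{k_i}}-1=\sum_{j\in\bar S}G_{ij}\big(\sigma^{k_j-k_i}-1\big).$$
By admissibility, each term has absolute value at most $\zeta$. So the sum has absolute value at most $1/(100n)$. Hence $\hat w(\sigma)>0$, and
$$\hat p_i\hat\omega_i=\sigma^2p_i\omega_i(1+\epsilon_i)\qquad\text{with}\quad|\epsilon_i|\le0.021/n.$$
The new gap $\hat\mu$ lies between $0.97\sigma^2\mu$ and $1.03\sigma^2\mu$. Since $\hat\mu e$ is the multiple of $e$ nearest to $\hat p\circ\hat\omega$,
$$\|\hat p\circ\hat\omega-\hat\mu e\|\le\|\hat p\circ\hat\omega-\sigma^2\mu e\|\le\Big(0.19+\frac{1.19\cdot0.021\sqrt{2n}}n\Big)\sigma^2\mu\le0.23\sigma^2\mu\le2\theta\hat\mu.$$
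If $\bar\sigma=0$, letting $\sigma\to0$ shows that $\hat w(0)$ is a nonnegative solution of (3) with zero gap. ∎

*Proof of Lemma 5.3.* The elimination preserves the maximal minors of $M\operatorname{diag}(w)$. At its end, every entry is bounded in absolute value by the pivot of its row, and the minor on $S$ is the product of the pivots, up to sign. So no maximal minor exceeds the one on $S$ in absolute value by a factor of more than $(2n)!$.

Let $S^*$ be the basis that maximizes $V_S$ on $(a,b)$. By (5), $V_S(\tau)\ge V_{S^*}(\tau)/\Gamma_1$. The quotient $V_S/V_{S^*}$ is a monomial with an integer exponent, and it is at most $1$ on $(a,b)$. If the exponent were nonzero, the value at $\tau$ would be at most $\eta<1/\Gamma_1$. So the quotient is constant, and $V_S\ge V_{S^*}/\Gamma_1$ on all of $(a,b)$.

Cramer's rule now gives, for every $\xi\in(a,b)$ and every nonbasic $j$,
$$|T_{ij}|C_j\xi^{k_j}\le\Gamma_1C_i\xi^{k_i}.$$
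Substituting the central point $w^c(\xi)$ into row $i$ and using (5), we also get
$$|T_{i0}|\le\kappa(1+2n\Gamma_1)C_i\xi^{k_i}.$$
Applying (5) to $w$ yields $|G_{ij}|\le\Gamma(\tau/\xi)^{k_j-k_i}$ for all $j\in\bar S$. Let $\xi$ tend to $b$ or to $a$. Then
$$|G_{ij}|\le\Gamma(\tau/b)^{k_j-k_i}\quad(k_j>k_i),\qquad|G_{ij}|\le\Gamma(a/\tau)^{k_i-k_j}\quad(k_j<k_i).\tag{13}$$
In particular, $|G_{ij}|\le\Gamma\eta$ whenever $k_j\ne k_i$.

(a) Form the curve (6) with the exponent vector $k$ of the interval. It satisfies (3), so its derivatives with respect to $\log\sigma$ lie in $\mathcal L$. At $\sigma=1$, the derivative of order $h\in\{1,2\}$ has components $w_i(k_i^h+\rho_i^{(h)})$, where
$$\rho_i^{(h)}=\sum_{j\in\bar S}G_{ij}(k_j^h-k_i^h)\quad(i\in S),\qquad\rho_i^{(h)}=0\quad(i\notin S).$$
By (13), $|\rho_i^{(h)}|\le12n\Gamma\eta$.

(b) Apply Lemma 4.1 with $\delta=2\dot w/w-k$ and $\rho=-\rho^{(1)}$. In the core, $48n^2\Gamma\eta\le0.04$.

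(c) By (b), the algorithm uses this exponent vector. By (13), $|G_{ij}|\le\zeta/4$ whenever $k_j>k_i$. Since $\Gamma/\zeta\ge1$, (13) also gives $\bar\sigma\le(\Gamma/\zeta)(a/\tau)\le1/4$. ∎

*Proof of Lemma 7.2.* (a) The inequality $\Phi\le2\tau_i^2$ gives $U_1\le2\Lambda^{a_0}$ and $V_1\le\Lambda^{b_0}$. Suppose that $U_j\le C_j\Lambda^{a_{j-1}}$ and $V_j\le C_j\Lambda^{b_{j-1}}$, starting with $C_1=2$. Then $\xi_{jk}\le C_j\Lambda^{g_{jk}}$. For $j<q$, the choice of $W$ gives
$$U_{j+1}\le E_j+\sqrt{2/W}\le(NC_j+1)\Lambda^{a_j},$$
and similarly $V_{j+1}\le(NC_j+1)\Lambda^{b_j}$. The claim follows by induction.

(b) We construct vectors $\xi^{(j,k)}\ge0$, supported in blocks $1,\dots,j$, with the following properties:

- the only nonzero entry in block $j$ is $\xi_{jk}=\Lambda^{g_{jk}}$;
- $U_l=E_{l-1}$ and $V_l=O_{l-1}$ for $2\le l\le j$;
- $U_1\le2^{j-1}\Lambda^{a_0}$ and $V_1\le2^{j-1}\Lambda^{b_0}$.

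The single entry $\xi_{jk}=\Lambda^{g_{jk}}$ gives $U_j=\alpha\Lambda^{a_{j-1}}$ and $V_j=\beta\Lambda^{b_{j-1}}$ with $0<\alpha,\beta\le1$. This settles $j=1$. For $j>1$, add $\alpha\xi^{(j-1,k')}+\beta\xi^{(j-1,k'')}$, where the even index $k'$ attains $a_{j-1}$ and the odd index $k''$ attains $b_{j-1}$. All three properties follow.

For $\xi=2^{-q-1}\xi^{(q,k)}$, the terms with weight $W$ vanish. Since $\tau_i\le1$,
$$\Phi(\xi)\le\tfrac1{16}\tau_i^2+\tfrac12\tau_i^2+\tfrac1{16}\tau_i^4\le\tfrac34\tau_i^2.\qquad∎$$

*Proof of Lemma 7.3.* Choose affine functions $l_1,\dots,l_q$ such that, for every time $t$ in block $j$,
$$l_j(t)>0\qquad\text{and}\qquad l_j(t)>l_{j'}(t)\quad(j'\ne j).$$
For example, take the pieces of a positive convex piecewise linear function with one kink strictly between each two consecutive blocks. Let $\rho$ be a large parameter. If $t$ is step $k$ of block $j$, define
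$$\xi_{jk}=\rho^{l_j(t)}(1+\mathbf u_t).$$
As $\rho\to\infty$, the resulting boxes of the variables $\xi$ exhaust the orthant.

*The long phases.* The first state is constantly $1$, and all other states are initially $0$. Consider a long phase with times $t_0,\dots,t_1-1$. Assign four scalar states to each of its blocks, and keep any unused states at zero. Each assigned state obeys a recursion
$$v_{t+1}=\alpha v_t+\beta(1+\mathbf u_t)$$
throughout the phase, where the constant $1$ is supplied by the first state. So $A_t$ and $B_t$ are constant on the phase, and
$$v_{t_1}=\alpha^{t_1-t_0}v_{t_0}+\sum_{t=t_0}^{t_1-1}\beta\alpha^{t_1-1-t}(1+\mathbf u_t).\tag{14}$$

For block $j$, let $\phi$ be one of the four geometric sequences $\Lambda^{c_{jk}}$, $\Lambda^{-c_{jk}}$, $1$, $(-1)^k$, extended geometrically to the whole phase. Choose the nonzero numbers $\alpha,\beta$ of the corresponding state so that
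$$\beta\alpha^{t_1-1-t}=\rho^{l_j(t)}\phi(t).$$
In the variables $\xi$, the sum in (14) has coefficient $\phi(t)$ for $t$ in block $j$. For $t$ in another block $j'$, it has coefficient $\rho^{l_j(t)-l_{j'}(t)}\phi(t)$, which tends to $0$. So the four sums converge, as linear forms in $\xi$, to
$$U_j,\qquad V_j,\qquad E_j+O_j,\qquad E_j-O_j.$$

*The transfer steps.* Consider the transfer step between blocks $j-1$ and $j$. Let $\tilde E$ and $\tilde O$ be half the sum and half the difference of the last two states of block $j-1$. Put $B_t=0$. Let $A_t$ keep the constant state, and let it initialize the first two states of block $j$ so that their free responses in (14) are $-\tilde E$ and $-\tilde O$. It sets all other states to zero. Then $\tilde E\to E_{j-1}$ and $\tilde O\to O_{j-1}$. At the end of the next long phase, the first two states of block $j$ therefore converge to $U_j-E_{j-1}$ and $V_j-O_{j-1}$.

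*The weights.* Each square in $\Phi+1$ is now the limit of the square of a linear function of the state at the end of a long phase. Put these squares into the state cost of the following transfer step, or into the terminal cost for the last phase. Set all other weights to zero. Finally, add $\varepsilon I$ to $P$ and to every $Q_t$ and $R_t$, with $\varepsilon>0$ so small that the cost changes by at most $1/\rho$ on the box.

This is a problem (1) with $s$ phases and positive definite weights. Its cost is $1+\Phi_\rho(\xi)$, plus a decoupled term $\frac\varepsilon2\mathbf u_t^2$ for each transfer step. We may set the transfer inputs to zero when maximizing $\xi_{qk}$. The function $\Phi_\rho$ is convex, and it converges to $\Phi$ uniformly on compact subsets of the orthant.

*The level sets.* By Lemma 7.2(a), the set $Y_i=\{\xi\ge0:\Phi\le2\tau_i^2\}$ is compact. Take $\rho$ so large that, for every $i$, the box contains $Y_i$ and $|\Phi_\rho-\Phi|\le\tau_i^2/8$ on $Y_i$.

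The segment from $0$ to a point of the box outside $Y_i$ crosses the level $\Phi=2\tau_i^2$. By convexity, $\Phi_\rho\ge15\tau_i^2/8$ at every such outside point. Hence the minimum of $\Phi_\rho$ over the box has absolute value at most $\tau_i^2/8$. Within the box, it follows that
$$\{\Phi\le\tfrac34\tau_i^2\}\subset\{\Phi_\rho-\min\Phi_\rho\le\tau_i^2\}\subset\{\Phi\le2\tau_i^2\}.$$
Lemma 7.2 completes the proof. ∎
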